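\documentclass[12pt]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[round,authoryear]{natbib}
\usepackage{microtype}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prb}{\mathbb P}
\newcommand{\pstep}[1]{\par\medskip\noindent Step #1.\ }

\title{A Short Proof of Universal Nonexistence of\\
Monotone Equilibrium in Multiunit Auctions\\ with Risk Aversion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give one short proof of the two universal nonexistence theorems of He, Sun, and Xu. Take at least two bidders, at least three units, and any strictly increasing concave utilities, at least one of them strictly concave. We construct independent type distributions, with densities bounded above and away from zero, under which the uniform-price auction has no admissible monotone pure-strategy equilibrium and the discriminatory auction has no monotone pure-strategy equilibrium. The uniform price may be any fixed weighted average of the lowest winning and highest losing bids. The proof rests on one deviation inequality and a telescoping sum. It also strengthens the discriminatory theorem, in which the supply was previously chosen to suit the utilities.
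\end{abstract}

\section{Introduction}\label{sec:introduction}

Public debt and electricity are commonly sold in auctions of many identical units, where winners pay either one clearing price or their own bids. Much of the theory of these auctions concerns monotone equilibria, in which higher marginal values never lead to lower bids. Such equilibria exist in standard models with risk-neutral bidders and independent private values \citep{McAdams2003,McAdams2006}.

\citet{HSX2026} show that one strictly risk-averse bidder is enough to overturn this conclusion. They take the utilities as given and construct independent, full-support type distributions. Their first theorem excludes admissible monotone equilibrium under uniform pricing with three or more units. Their second excludes monotone equilibrium under discriminatory pricing for some supply that depends on the utilities.

Their proofs determine in some detail how the risk-averse bidder's rival behaves. Under lowest-winning-bid pricing this takes a chain of estimates on the gaps between bids, which is reworked for intermediate prices. Under discriminatory pricing it takes two more constructions. One identifies a limiting bid distribution through an auxiliary contest. The other treats exponential utility by numerical estimates, with at least four million units.

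This paper proves both theorems from one construction, with no case distinction on the utility. Once overbidding has been excluded, the argument is the same for all the pricing rules. It retains the refinements that \citet{HSX2026} obtain for uniform pricing: the same distributions serve for all intermediate prices, and only the last bid of the strictly risk-averse bidder is assumed monotone. It extends the second refinement to discriminatory pricing, where it also allows every supply of at least three units.

The proof is short because it leaves the rival's bid distribution almost entirely unknown. Let bidder~1 be strictly risk averse. Her rival is either strong and takes all units but one, or weak and contests only the last unit. Suppose that bidder~1 has a very small value $z$ for the last unit. She then does almost as well as possible by bidding one small amount $r$ on every unit, and to first order she maximizes
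\[
z\,g(r)-\pi(r)-\theta r .
\]
Here $g(r)$ is her chance of taking the last unit from the weak rival and $\pi(r)$ is her expected payment against that rival. The coefficient $\theta$ measures how much she minds paying against the strong rival, relative to paying against the weak one. Higher values for the intermediate units make her richer only against the weak rival, so they raise $\theta$. An envelope argument, valid whatever $g$ and $\pi$ turn out to be, shows that her last bid can then be monotone only if it is negligible relative to $z$. Competition for the last unit keeps it from being negligible.

The economic mechanism is that of \citet{HSX2026}. We take from them the weak and strong rivals, the wealth effect of an intermediate value, the use of flat deviations, and the small uniform component that gives full support. The two elementary no-overbidding lemmas are also theirs and are reproved below; for quasilinear utility and highest-losing-bid pricing they credit \citet{MarkakisTelelis2012}. What is new is the two-scale construction and the envelope comparison, which together replace the analysis of limiting bids. The comparison is a discrete form of the argument of \citet{Myerson1981} and \citet{MilgromSegal2002}. Our deviation inequality is in the spirit of those used to bound the inefficiency of these auctions, as in \citet{deKeijzerEtAl2013}. The proofs invoke no result from any of these papers.

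In earlier work, \citet{McAdams2007} gives a uniform-price example in which risk aversion makes undominated equilibrium bidding nonmonotone, and \citet{Reny2011} recovers existence with risk-averse bidders by changing the order on types. \citet{HSX2025} study the tension between monotonicity and admissibility in general Bayesian games.

Section~\ref{sec:model} sets out the model. Sections~\ref{sec:uniform} and~\ref{sec:discriminatory} state the two theorems and prove the preliminary results, and Section~\ref{sec:conclusion} offers closing comments. The common proof is in Appendix~\ref{app:main}. Appendix~\ref{app:allpay} adapts it to all-pay auctions.

\section{The model}\label{sec:model}

We use the model of \citet{HSX2026}. A supply of $m\ge3$ identical units is sold to $n\ge2$ bidders. Bidder $i$'s private type is her vector of marginal values $t_i=(t_{i1},\ldots,t_{im})$, an element of
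\[
T=\{t\in[0,1]^m:t_1\ge\cdots\ge t_m\}.
\]
The types of different bidders are independent. The distributions we construct have Lebesgue densities $f_i$ with
\begin{equation}\label{eq:densities}
0<\inf_T f_i\le\sup_T f_i<\infty .
\end{equation}
Bidder $i$ maximizes the expectation of $u_i$ evaluated at her surplus, which is the value of the units she wins less her payment. We assume that
\begin{equation}\label{eq:utilities}
\begin{gathered}
\text{each }u_i:\R\to\R\text{ is strictly increasing and concave,}\\
\text{and }u_1\text{ is strictly concave.}
\end{gathered}
\end{equation}
Differentiability is not assumed.

A bid vector is any $b\in\R^m$ with $b_1\ge\cdots\ge b_m\ge0$. The \emph{flat bid} $r$ is the vector $(r,\ldots,r)$. All $nm$ unit bids are ranked by size. Ties are settled first by a uniformly random ordering of the bidders, independent of types, and then in favor of earlier units. The first $m$ bids in the ranking win, and $Q_i$ denotes the number of units won by bidder $i$. Let $b_{(k)}$ be the $k$th bid in the ranking.
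\begin{itemize}
\item In the \emph{uniform-price auction} with parameter $\alpha\in[0,1]$, each unit costs $p_\alpha=(1-\alpha)b_{(m)}+\alpha b_{(m+1)}$.
\item In the \emph{discriminatory auction}, each unit costs the bid that won it.
\end{itemize}

An \emph{equilibrium} is a profile of measurable pure strategies $\sigma_i$ such that, for almost every $t_i$, the vector $\sigma_i(t_i)$ maximizes interim expected utility among all bid vectors. It has \emph{no overbidding} if $\sigma_i(t_i)\le t_i$ almost surely for every $i$; deviations remain unrestricted. Vectors are compared coordinatewise. A function of the type is \emph{monotone} if it is nondecreasing on a set of probability one, and an equilibrium is monotone if all its strategies are. An equilibrium is \emph{admissible} if almost every type submits a bid vector that is not weakly dominated, at that type, by any lottery over bid vectors.

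All these auctions share four properties. Fix one bidder, the bids of her rivals, and the tie-breaking order. Let $c_1\ge c_2\ge\cdots$ be the rivals' unit bids in ranking order.
\begin{itemize}
\item[(P1)] Her $k$th bid wins exactly when it is ranked ahead of $c_{m-k+1}$. Thus its success does not depend on her other bids and is preserved when it is raised.
\item[(P2)] The price of a unit she wins lies between zero and her bid for it.
\item[(P3)] If $r\ge0$ and $b'_k\le b_k+r$ for all $k$, then a unit that she wins under both $b$ and $b'$ costs at most $r$ more under $b'$.
\item[(P4)] If the flat bid $r$ wins exactly one unit, that unit costs $r$.
\end{itemize}
Under uniform pricing, (P3) holds because no order statistic rises by more than $r$. In (P4), one bid of $r$ wins and another loses, so $b_{(m)}=b_{(m+1)}=r$. The other claims are immediate from the rules.

\section{Uniform-price auctions}\label{sec:uniform}

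\begin{theorem}[Uniform pricing]\label{thm:uniform}
Let $n\ge2$ and $m\ge3$, and let the utilities satisfy \eqref{eq:utilities}. One can choose independent type distributions satisfying \eqref{eq:densities} so that, for every $\alpha\in[0,1]$, the uniform-price auction has no equilibrium without overbidding in which bidder~1's last bid $\sigma_{1m}$ is monotone. In particular, it has no admissible monotone equilibrium.
\end{theorem}

\begin{remark}
The cases $\alpha=0$ and $\alpha=1$ are lowest-winning-bid and highest-losing-bid pricing. The statement comprises Theorem~1 and Remark~1 of \citet{HSX2026}, together with their last-bid refinement.
\end{remark}

The second assertion of the theorem follows from the first by the next lemma.

\begin{lemma}\label{lem:uniform}
In a uniform-price auction, a bid vector $b$ with $b_j>t_j$ for some $j$ is weakly dominated at type $t$.
\end{lemma}

\begin{proof}
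Replace $b$ by the ordered vector $\widehat b$ with $\widehat b_k=\min\{b_k,t_k\}$. By (P1) and (P3), no unit is gained and no retained unit becomes dearer. If unit $k$ is lost, then $c_{m-k+1}\ge\widehat b_k=t_k$. Under $b$ the rivals won at most $m-k$ units, so $c_{m-k+1}$ was a losing bid and unit $k$ cost at least $c_{m-k+1}\ge t_k$. Hence surplus never falls. When all rival bids equal some $v\in(t_j,b_j)$, the replacement gives up unit $j$, which cost at least $v$, and surplus strictly rises.
\end{proof}

The following example shows the decision problem to which the proof reduces the auction. The rival's behavior is taken as given here and is derived from equilibrium in Appendix~\ref{app:main}.

\begin{example}\label{ex:linear}
Let $n=2$ and $m=3$. With probability $1/3$ the rival is strong and bids $(1,1,0)$. Otherwise she is weak and bids $(w,0,0)$, where $w\ge0$ has an arbitrary distribution. Bidder~1 has type $(x,y,z)$ and submits a flat bid $r\in(0,1)$. Against the strong rival she buys one unit at price $r$. Against the weak rival she buys $2+J(r)$ units, with $J(r)\in\{0,1\}$, for a total payment $P(r)\le3r$. Her expected utility is
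\[
\tfrac13u_1(x-r)+\tfrac23\E\,u_1\bigl(x+y+zJ(r)-P(r)\bigr).
\]
Suppose that $u_1$ is differentiable at $x$ and $x+y$. To first order in $z$ and $r$, this utility is an increasing affine function of
\[
z\,\E J(r)-\E P(r)-\theta r,\qquad \theta=\frac{u_1'(x)}{2u_1'(x+y)}.
\]
The second value $y$ appears only in $\theta$, and a higher $y$ gives a strictly higher $\theta$.
\end{example}

In a problem of this form, types with the higher cost coefficient cannot always bid at least as much as types with the lower one, unless their bids hardly rise with $z$. We need this for approximate maximizers.

\begin{proposition}\label{prop:envelope}
Let $R\subset\R$, let $g:R\to[0,1]$ be nondecreasing, and let $\pi:R\to\R$ be arbitrary. Given $\theta_L<\theta_H$, put
\begin{equation}\label{eq:F}
F_s(z,r)=z\,g(r)-\pi(r)-\theta_s r,\qquad s\in\{L,H\}.
\end{equation}
Fix $\delta>0$, $e\ge0$, and an integer $N\ge1$, and let $z_j=j\delta/N$ for $j=0,\ldots,N$. Suppose that each $r^s_j\in R$ maximizes $F_s(z_j,\cdot)$ on $R$ to within $e$, and that $r^L_j\le r^H_j$ for all $j$. Then
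\[
(\theta_H-\theta_L)(r^H_N-r^L_0)\le\frac{\delta}{N}+(2N+2)e .
\]
\end{proposition}

\begin{proof}
Write $U^s_j=F_s(z_j,r^s_j)$ and $\Delta_j=U^L_j-U^H_j$. Type $(L,z_{j-1})$ could choose $r^L_j$, and type $(H,z_j)$ could choose $r^H_{j-1}$. Therefore
\[
U^L_j-U^L_{j-1}\le\frac\delta N\,g(r^L_j)+e,
\qquad
U^H_j-U^H_{j-1}\ge\frac\delta N\,g(r^H_{j-1})-e .
\]
Subtracting, and using $g(r^L_j)\le g(r^H_j)$, gives
\[
\Delta_j-\Delta_{j-1}\le\frac\delta N\bigl[g(r^H_j)-g(r^H_{j-1})\bigr]+2e .
\]
The sum over $j$ telescopes, so $\Delta_N-\Delta_0\le\delta/N+2Ne$. Finally, type $(L,z_N)$ could choose $r^H_N$, and type $(H,z_0)$ could choose $r^L_0$. Hence $\Delta_N\ge(\theta_H-\theta_L)r^H_N-e$ and $\Delta_0\le(\theta_H-\theta_L)r^L_0+e$. The last three inequalities give the claim.
\end{proof}

\section{Discriminatory auctions}\label{sec:discriminatory}

Example~\ref{ex:linear} applies equally when bidders pay their own bids. The pricing rule affects only $\E P(r)$, about which Proposition~\ref{prop:envelope} assumes nothing. No second construction is therefore needed.

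\begin{theorem}[Discriminatory pricing]\label{thm:discriminatory}
Let $n\ge2$ and $m\ge3$, and let the utilities satisfy \eqref{eq:utilities}. The distributions in Theorem~\ref{thm:uniform} can be chosen so that, in addition, the discriminatory auction has no equilibrium in which $\sigma_{1m}$ is monotone. In particular, it has no monotone equilibrium.
\end{theorem}

\begin{remark}
Theorem~2 of \citet{HSX2026} gives the last conclusion for some $m\ge3$ chosen after the utilities. For three units they give an example with one particular exponential utility and distributions that lack full support.
\end{remark}

Neither admissibility nor the absence of overbidding is assumed in Theorem~\ref{thm:discriminatory}. The latter follows from full support.

\begin{lemma}\label{lem:discriminatory}
Under \eqref{eq:densities}, every equilibrium of the discriminatory auction has no overbidding.
\end{lemma}

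\begin{proof}
Call $b_k$ an overbid if $b_k>t_k$. Lowering each overbid to its value does not affect the units carried by the other bids, by (P1). It turns the negative surplus of a winning overbid into zero, and a losing overbid still loses. Equilibrium interim utility is finite, since it lies between $u_i(0)$ and $u_i(m)$. Optimality therefore implies that, almost surely, no overbid wins.

Suppose that bidder $i$ overbids on unit $k$ with positive probability. Then $t_{ik}<v<\sigma_{ik}(t_i)$ with positive probability for some $v>0$. By independence and \eqref{eq:densities}, there is positive probability that this happens while all her rivals' values are below $v$. On that event, either her $k$th bid wins, or the top rival bid wins and satisfies $c_1\ge c_{m-k+1}>v$. In both cases an overbid wins, a contradiction.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

With at least three units and one strictly risk-averse bidder, monotone bidding can fail for the same reason under uniform and discriminatory pricing. After overbidding is excluded, the proof uses the auction rules only through (P1)--(P4). It uses strict concavity only to obtain $\theta_L<\theta_H$. That inequality requires a unit between the first and the last, which explains the assumption $m\ge3$. We have not revisited the results of \citet{HSX2026} on finite bid grids or on existence with two units.

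\appendix

\section{Proof of Theorems~\ref*{thm:uniform} and~\ref*{thm:discriminatory}}\label{app:main}

By Lemmas~\ref{lem:uniform} and~\ref{lem:discriminatory}, it is enough to find distributions under which none of the pricing rules has an equilibrium with no overbidding and monotone $\sigma_{1m}$.

\pstep{1}\emph{The distributions.}
Multiply each utility by a positive constant so that all secant slopes on $[-m,m]$ lie in $[1,M]$, for a common finite $M$. This is possible because the utilities are concave and strictly increasing on $\R$. Put
\[
\gamma=\frac1{200Mm}.
\]
A concave function is differentiable outside a countable set. We can thus choose $0<y_L<y_H<\gamma^3/2$ so that $u_1$ is differentiable at $y_H$ and at the two points $A_s=y_H+(m-2)y_s$, $s\in\{L,H\}$. Define
\[
\theta_s=\frac{u_1'(y_H)}{2u_1'(A_s)} .
\]
Since $m\ge3$, we have $A_L<A_H$, and strict concavity gives $\theta_L<\theta_H$.

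One parameter $\delta\in(0,y_L)$ remains; it will be taken small in Step~6. Write $\rho=\delta^2$ and require $n\rho\le1/2$. Note that $\rho<\gamma\delta$. Give the bidders the following \emph{centers}.
\begin{center}
\begin{tabular}{@{}cl@{}}
\toprule
Bidder & Centers\\
\midrule
$1$ & $a^\gamma=(\gamma,\ldots,\gamma)$,\quad $a^\delta=(y_H,\ldots,y_H,\delta)$\\[2pt]
$2$ & $w^\gamma=(\gamma^2,0,\ldots,0)$,\quad $w^\delta=(\gamma\delta,0,\ldots,0)$,\quad $w^*=(\tfrac12,\ldots,\tfrac12,0)$\\[2pt]
$i\ge3$ & $0$\\
\bottomrule
\end{tabular}
\end{center}
Thus, for $v\in\{\gamma,\delta\}$, the last value of $a^v$ is $v$ and the first value of $w^v$ is $\gamma v$.

For each bidder, draw $\xi_i$ uniformly from $T$. With probability $\rho$ she has no center and her type is $\xi_i$. Otherwise one of her centers is selected uniformly at random, and her type is that center plus $\rho\xi_i$. All draws are independent. The types lie in $T$, and their densities lie between $\rho\,m!$ and $(\rho+\rho^{-m})\,m!$, so \eqref{eq:densities} holds. For bidder 1 or 2, any specified list of centers for her rivals has probability at least $(1-\rho)^{n-1}/3\ge1/6$.

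Fix a pricing rule, and suppose that $\sigma$ is an equilibrium with no overbidding in which $\beta=\sigma_{1m}$ is monotone. Call a type \emph{regular} if it bids optimally, does not overbid, and, for bidder~1, lies in the probability-one set on which $\beta$ is nondecreasing. By \eqref{eq:densities}, Lebesgue-almost every type is regular.

\pstep{2}\emph{A bidder rarely misses a cheap unit.}
Let $t$ be a regular type of bidder $i\in\{1,2\}$, with $t_k>0$. We claim that, conditional on any list of centers for her rivals,
\begin{equation}\label{eq:cheap}
\Prb\bigl(Q_i<k\ \text{ and }\ c_{m-k+1}<4\gamma t_k\bigr)<\tfrac14 .
\end{equation}
Let $E$ be the event in \eqref{eq:cheap}, and put $r=4\gamma t_k\le t_k/2$. Let the bidder replace $b_j$ by $\max\{b_j,r\}$ for each $j\le k$. The new vector is ordered and contains no overbid. She keeps all her units, and by (P3) pays at most $mr$ more for them. By (P2), each new unit adds nonnegative surplus. On $E$, (P1) shows that her old $k$th bid was below $r$ and that her new one, equal to $r$, wins. That unit adds at least $t_k-r\ge t_k/2$.

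Her surplus thus changes by at least $(t_k/2)\mathbf 1_E-mr$. A surplus change $x$ within $[-m,m]$ changes utility by at least $\min\{x,Mx\}$, so her utility changes by at least $(t_k/2)\mathbf 1_E-Mmr$. Optimality bounds the unconditional probability of $E$ by $2Mmr/t_k=8Mm\gamma=1/25$. Conditional on an event of probability at least $1/6$, it is at most $6/25$. This proves \eqref{eq:cheap}.

\pstep{3}\emph{Bidder 1's last bid is not negligible.}
We claim that
\begin{equation}\label{eq:lower}
\Prb\bigl(\beta(t_1)>\gamma^2v\mid\text{bidder 1 has center }a^v\bigr)>\tfrac12,
\qquad v\in\{\gamma,\delta\}.
\end{equation}
Condition on the centers $(a^v,w^v,0,\ldots,0)$. Bidder~1's last value is at least $v$, and all her rivals' bids are at most $\gamma v+\rho<4\gamma v$. By \eqref{eq:cheap} with $i=1$ and $k=m$, the event $Q_1<m$ has probability below $1/4$.

If $Q_1=m$ and $\beta(t_1)\le\gamma^2v$, then bidder~2 wins nothing and the $m$th highest bid against her is $\beta(t_1)$. This is below $4\gamma t_{21}$, since $t_{21}\ge\gamma v$. By \eqref{eq:cheap} with $i=2$ and $k=1$, this event also has probability below $1/4$. The two events cover $\{\beta(t_1)\le\gamma^2v\}$. As $t_1$ is independent of the rivals' centers, \eqref{eq:lower} follows.

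\pstep{4}\emph{The strong rival bids above $\gamma^3$ on $m-1$ units.}
Fix a regular type $t_2\in w^*+\rho T$, and condition on her rivals having centers $(a^\gamma,0,\ldots,0)$. Their bids are at most $\gamma+\rho<2\gamma\le4\gamma t_{2,m-1}$. By \eqref{eq:cheap} with $k=m-1$, she wins at least $m-1$ units with probability above $3/4$. By \eqref{eq:lower}, $\beta(t_1)>\gamma^3$ with probability above $1/2$. Both events therefore occur in some outcome. There her $(m-1)$st bid wins while bidder~1's last bid loses. Hence
\begin{equation}\label{eq:strong}
\sigma_{2,m-1}(t_2)>\gamma^3\qquad\text{for every regular }t_2\in w^*+\rho T .
\end{equation}

\pstep{5}\emph{Reduction to the linear problem.}
For $s\in\{L,H\}$, $z\in[0,\delta]$, and $\xi\in T$, consider the type of bidder~1
\[
t^s(z,\xi)=(y_H,\underbrace{y_s,\ldots,y_s}_{m-2},z)+\rho\xi\in T .
\]
Fix such a type $t$ that is regular, and let $R=[2\rho,2\delta]$. Her equilibrium bids are at most $y_H+\rho<\gamma^3$, and every $r\in R$ satisfies $\rho<r<\gamma^3$. Below, $O(\cdot)$ and $o(\cdot)$ refer to $\delta\to0$ and are uniform in the pricing rule, the equilibrium, $s$, $z$, $\xi$, and $r\in R$.

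Call the state \emph{strong} if all her rivals have centers and bidder~2's is $w^*$. Call it \emph{weak} if they all have centers and bidder~2's is $w^\gamma$ or $w^\delta$. These states have probabilities $1/3+O(\rho)$ and $2/3+O(\rho)$. The remaining event contributes $O(\rho)$ to expected utility, since all surpluses considered lie in $[-m,m]$. Almost surely, the following statements hold.
\begin{itemize}
\item In the strong state, $m-1$ rival bids exceed $\gamma^3$ by \eqref{eq:strong}, and the others are at most $\rho$. Her equilibrium bid wins at most one unit. A flat bid $r\in R$ wins exactly one, at price $r$ by (P4).
\item In the weak state, at most one rival bid exceeds $\rho$. A flat bid $r\in R$ wins $m-1+J(r)$ units, where $J(r)\in\{0,1\}$ is nondecreasing in $r$. By (P2), its total payment $P(r)$ lies in $[0,2m\delta]$.
\end{itemize}
Let $g(r)$ and $\pi(r)$ be the means of $J(r)$ and $P(r)$ in the weak state. They do not depend on her type. Define $F_s$ by \eqref{eq:F}. The flat bid $r\in R$ gives her expected utility
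\begin{align}
&\tfrac13u_1(y_H-r)+\tfrac23\E\bigl[u_1\bigl(A_s+zJ(r)-P(r)\bigr)\mid\text{weak}\bigr]+O(\rho)\notag\\
&\qquad=\tfrac13u_1(y_H)+\tfrac23u_1(A_s)+\tfrac23u_1'(A_s)\,F_s(z,r)+o(\delta).\label{eq:linear}
\end{align}
The equality uses differentiability at the fixed points $y_H$ and $A_s$, together with the fact that $r$, $z$, and $P(r)$ are $O(\delta)$.

Now compare her equilibrium bid with the flat bid
\[
r(t)=\max\{\beta(t),2\rho\},
\]
which belongs to $R$ because $\beta(t)\le z+\rho$. In both states the flat bid wins every unit that the equilibrium bid wins. For the last unit in the weak state this follows from (P1); otherwise it follows from the two statements above. By (P3), each of these units costs at most $2\rho$ more. By (P2), any additional unit costs at most $\beta(t)+2\rho$, which exceeds its value by at most $2\rho$. So her surplus falls by at most $2m\rho$ in either state.

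The flat bid $r(t)$ is thus within $O(\rho)$ of her equilibrium utility, and no flat bid yields more than her equilibrium utility. By \eqref{eq:linear}, there is a bound $e(\delta)=o(\delta)$, uniform in the above sense, such that
\begin{equation}\label{eq:approx}
r(t)\text{ maximizes }F_s(z,\cdot)\text{ on }R\text{ to within }e(\delta).
\end{equation}

\pstep{6}\emph{The contradiction.}
Fix a positive integer $N$ with $1/N<(\theta_H-\theta_L)\gamma^2$. It does not depend on $\delta$. Let $z_j=j\delta/N$ for $j=0,\ldots,N$. For almost every $\xi\in T$, the finitely many types $t^s(z_j,\xi)$ are all regular. Since $t^H(z_N,\xi)=a^\delta+\rho\xi$, inequality \eqref{eq:lower} lets us choose such a $\xi$ with $\beta(t^H(z_N,\xi))>\gamma^2\delta$.

Put $r^s_j=r(t^s(z_j,\xi))$. Then $r^H_N>\gamma^2\delta$. Also $r^L_0=2\rho$, because the last value of $t^L(0,\xi)$ is at most $\rho$. Since $t^L(z_j,\xi)\le t^H(z_j,\xi)$, monotonicity of $\beta$ gives $r^L_j\le r^H_j$ for all $j$. By \eqref{eq:approx}, Proposition~\ref{prop:envelope} applies. Dividing its conclusion by $\delta$ gives
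\[
(\theta_H-\theta_L)(\gamma^2-2\delta)\le\frac1N+(2N+2)\frac{e(\delta)}\delta .
\]
This inequality involves neither the pricing rule nor the equilibrium. By the choice of $N$, it fails for all sufficiently small $\delta$. For any such $\delta$, the distributions of Step~1 establish both theorems.\qed

\section{All-pay auctions}\label{app:allpay}

In an all-pay auction the units are allocated as before, but each bidder pays the sum of all her bids. \citet[Theorem~3]{HSX2026} exclude monotone equilibrium there by a separate construction, which concerns bidder~1's third bid. The preceding proof gives the corresponding statement for her last bid.

\begin{theorem}\label{thm:allpay}
Let $n\ge2$ and $m\ge3$, and let the utilities satisfy \eqref{eq:utilities}. For all sufficiently small $\delta$, the all-pay auction with the distributions of Appendix~\ref{app:main} has no equilibrium in which $\sigma_{1m}$ is monotone.
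\end{theorem}

\begin{proof}
We exclude overbidding by the deletion argument of \citet{HSX2026}. If $b_k>t_k$, remove $b_k$ from the vector and append a zero. This saves $b_k$. Every other winning bid still wins, so at most one unit is lost, and only if at least $k$ units were won. The value lost is at most $t_k$, so the change is strictly profitable.

The deviation in Step~2 adds at most $mr$ to the payment, loses no unit, and adds at least $t_k$ to value on $E$. Surpluses stay in $[-m,m]$, so \eqref{eq:cheap} holds. Steps~3 and~4 make no further use of payments. In Step~5, the flat bid $r(t)$ wins at least as many units as the equilibrium bid in both states and costs at most $2m\rho$ more. A flat bid $r$ now costs $mr$ in every state, so \eqref{eq:approx} holds with $\pi(r)=mr$ and with $m\theta_s$ in place of $\theta_s$. Since $m\theta_L<m\theta_H$, Step~6 applies.
\end{proof}

\end{document}
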